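\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\one}{\mathbf{1}}

\title{Estimating the rate of defects from unmatched counts without parametric assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several imperfect inspectors count the defects in each of a sample of items, and joint detections are not recorded. We allow the number of defects to have \emph{any} distribution with a finite positive mean, and each inspector's detection probability to vary from item to item according to \emph{any} distribution with a positive mean. We assume that these variables are independent, and that given them the counts are independent and binomial. We prove that two counts per item determine the entire distribution of the number of defects, and we construct an estimator of the defect rate which is consistent throughout this model.

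We then ask how many items are needed to estimate the rate to within $10\%$, in the worst case over a class of models with rates between $2$ and $\Lambda$. The class is defined by bounds on a sixth moment, on the dispersion and on the mean detection probabilities, and it contains the Poisson distributions with these rates. For large $\Lambda$, the answer has exact order $\Lambda^4$ for any fixed number of inspectors greater than two, and is at least exponential in $\Lambda$ for two inspectors.
\end{abstract}

\section{Introduction}

Suppose that we wish to estimate the mean number $\lambda$ of defects per item, using inspectors who miss an unknown fraction of the defects. A single inspector cannot tell many defects, rarely noticed, from few defects, usually noticed. The Capture-Recapture method resolves this by recording which defects were found by both of two inspectors. Gadrich and Katriel \cite{gk} considered the case in which such matching is impossible. They showed that the two counts still determine $\lambda$ if the number of defects is Poisson-distributed and each inspector has a constant detection probability. Ecologists, who count unmarked animals on repeated visits to sites, know this as the N-mixture model (Royle \cite{royle}, Dennis et al.\ \cite{dennis}).

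It is natural to suspect that the information about $\lambda$ is supplied by these assumptions. Production is seldom perfectly stable, and an inspector's attention varies from one item to the next. Such variation has been treated by larger parametric families, for example the beta-binomial model (Martin et al.\ \cite{martin}). However, small errors in the model can produce large biases (Link et al.\ \cite{link18}, Knape et al.\ \cite{knape}), and Barker et al.\ \cite{barker} argue that uncontrolled variation in detection makes inference from counts alone unreliable. This raises two questions. Do unmatched counts determine $\lambda$ when the parametric assumptions are removed? If so, how many items are needed?

In this work we leave the distribution of the number of defects $N$, and those of the detection probabilities $P_i$, completely unspecified, apart from $0<\lambda<\infty$ and $E(P_i)>0$. We retain the independence of these variables and the binomial detection mechanism. We show that \emph{two counts per item always determine the distribution of $N$}, and that a single estimator of $\lambda$ is consistent for all such models (Section \ref{ident}). Under moment and nondegeneracy conditions there are also explicit, asymptotically normal estimators (Section \ref{moment}).

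Gadrich and Katriel related their method to that of Grubbs \cite{grubbs} for continuous measurements. The nonparametric version of Grubbs' idea is the lemma of Kotlarski \cite{kotlarski}: two measurements with independent additive errors determine the distribution of the measured quantity up to a shift, provided the characteristic functions do not vanish. Our theorem is a counterpart of this lemma for counts, but does not follow from it. Large counts satisfy $\ln R_i\approx \ln N+\ln P_i$, so the shift left undetermined by Kotlarski's lemma is precisely the scale of $N$, which is what we want to know. It has to be recovered from the discreteness of the counts.

Two recent works treat related questions. Huynh \cite{huynh} estimates abundance from first-detection times with unspecified distributions, keeping the Poisson assumption on $N$. Liu and Chen \cite{liu} determine the information lost by not matching records when the number of records in each batch is known. We have found no earlier result which identifies $\lambda$ from counts with the distributions of both $N$ and the $P_i$ unknown.

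The number of items is studied in Section \ref{size}. We consider models with $2\le\lambda\le\Lambda$, a bounded normalized sixth moment, mean detection probabilities of at least $1/10$, and a dispersion index of at least $v$, where $v$ is small and $v\ge1/\Lambda$. With three inspectors, or any larger fixed number, the worst-case number of items needed for $10\%$ accuracy has exact order $\Lambda^2/v^2$, and an explicit estimator attains it. With two inspectors it is at least $e^{c/v}$, for a constant $c>0$. For Poisson-like dispersion, $v=1/\Lambda$, a third inspector thus reduces the cost from exponential to $\Lambda^4$.

In Section \ref{comparison} we compare this with the Capture-Recapture method, for which a bounded number of items suffices. The counts do contain the required information, but the concern of Barker et al.\ is justified by the cost of extracting it.

\section{The Model}
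\label{model}

An item contains $N$ defects, where $N$ has an unknown distribution $F$ on $\{0,1,2,\dots\}$ with
$$0<\lambda=E(N)<\infty .$$
It is examined by $T\ge2$ inspectors. On this item, inspector $i$ detects each defect with probability $P_i$, where $P_i$ has an unknown distribution $G_i$ on $[0,1]$ with $E(P_i)>0$. The variables $N,P_1,\dots,P_T$ are independent. Given these variables, the counts are independent, with
$$R_i\sim Binomial(N,P_i),\qquad i=1,\dots,T.$$
All the variables are drawn afresh for each item. The model of \cite{gk} is the case in which $T=2$, $F$ is Poisson, and the $G_i$ are point masses. The task is the following:
\begin{center}
Estimate $\lambda$ from $M$ independent copies of $(R_1,\dots,R_T)$,\\
knowing none of $F,G_1,\dots,G_T$.
\end{center}

We write $(n)_j=n(n-1)\cdots(n-j+1)$ and $m_j=E[(N)_j]$. The factorial moments of the binomial distribution give
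\begin{equation}\label{fact}
E\Big[\prod_i (R_i)_{j_i}\Big]=\prod_i E(P_i^{j_i})\cdot E\Big[\prod_i (N)_{j_i}\Big].
\end{equation}
We measure the dispersion of $F$ by the index
$$v(F)=\frac{E(N)E(N^3)-[E(N^2)]^2}{\lambda^4}.$$
This is the variance of the size-biased distribution $nF(n)/\lambda$, divided by $\lambda^2$. It is positive whenever $N$ takes at least two positive values, and equals $1/\lambda$ for the Poisson distribution.

\section{Moment-type estimators}
\label{moment}

\subsection{Obtaining the estimators}

By (\ref{fact}), the detection probabilities cancel from the ratios
$$\rho_j=\frac{E[(R_1)_jR_2]}{E[(R_1)_j]E(R_2)},\quad
\tau_j=\frac{E[(R_1)_j(R_2)_2]}{E[(R_1)_j]E[(R_2)_2]},\quad
\omega=\frac{E(R_1R_2R_3)}{E(R_1)E(R_2)E(R_3)},$$
which we use whenever the moments are finite and the denominators positive. From $n(n)_j=(n)_{j+1}+j(n)_j$ we get
\begin{equation}\label{rec}
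\lambda\rho_j=j+\frac{m_{j+1}}{m_j},
\end{equation}
and in particular $m_2=\lambda(\lambda\rho_1-1)$. Taking expectations in
$$(n)_j(n)_2=(n)_{j+2}+2j(n)_{j+1}+j(j-1)(n)_j,$$
dividing by $\lambda m_j$ and using (\ref{rec}), we find
\begin{equation}\label{tau}
(\lambda\rho_1-1)\tau_j=\lambda\rho_j\rho_{j+1}+(j-1)\rho_j-j\rho_{j+1}.
\end{equation}
This is a linear equation for $\lambda$ with observable coefficients:
\begin{equation}\label{two}
A_j\lambda=\tau_j+(j-1)\rho_j-j\rho_{j+1},\qquad A_j=\rho_1\tau_j-\rho_j\rho_{j+1}.
\end{equation}
To see when it can be solved, we substitute (\ref{tau}) into the definition of $A_j$:
\begin{equation}\label{det}
(\lambda\rho_1-1)A_j=\rho_1\rho_j\rho_{j+1}\left(\frac1{\rho_1}-\frac{j}{\rho_j}+\frac{j-1}{\rho_{j+1}}\right).
\end{equation}

With a third inspector, $\omega=E(N^3)/\lambda^3$ is observable as well as $\rho_1=E(N^2)/\lambda^2$. Since $\rho_2=(\lambda\omega-\rho_1)/(\lambda\rho_1-1)$ and $v(F)=\omega-\rho_1^2$, we have
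\begin{equation}\label{three}
\rho_2-\rho_1=\frac{\lambda\, v(F)}{\lambda\rho_1-1},\qquad
\rho_1\rho_2-\omega=\frac{v(F)}{\lambda\rho_1-1}.
\end{equation}

Let hats denote the replacement of expectations by sample means. Equation (\ref{two}) with $j=2$, and equation (\ref{three}), lead to the estimators
$$\hat\lambda_2=\frac{\hat\tau_2+\hat\rho_2-2\hat\rho_3}{\hat\rho_1\hat\tau_2-\hat\rho_2\hat\rho_3},\qquad
\hat\lambda_3=\frac{\hat\rho_2-\hat\rho_1}{\hat\rho_1\hat\rho_2-\hat\omega},$$
for two and three inspectors respectively. We set them to $0$ if a denominator vanishes.

\subsection{Asymptotic normality}

These estimators are rational functions of the sample means of polynomials in the counts, of degrees at most four and three respectively. Equations (\ref{det}) and (\ref{three}) show when the limiting denominators are nonzero. The central limit theorem and the delta method therefore give

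\begin{theorem}\label{normal}
For arbitrary $G_i$, as $M\to\infty$:

(a) If $E(N^8)<\infty$, $\Pr(N\ge3)>0$ and $1/\rho_1+1/\rho_3\ne2/\rho_2$, then $\sqrt M(\hat\lambda_2-\lambda)$ has a centered normal limit.

(b) If $T\ge3$, $E(N^6)<\infty$ and $N$ takes at least two positive values, then $\sqrt M(\hat\lambda_3-\lambda)$ has a centered normal limit.
\end{theorem}

For Poisson and negative binomial distributions, $\rho_j=1+j\,VAR(N)/\lambda^2$. Thus $1/\rho_j$ is strictly convex in $j$, and part (a) applies. For comparison, the moment estimator of \cite{gk} converges to $\lambda^2/VAR(N)$, which is correct only if $VAR(N)=\lambda$.

\section{Identifiability with two inspectors}
\label{ident}

We now remove the conditions of Theorem \ref{normal}(a). Suppose that two models $(F,G_1,G_2)$ and $(\tilde F,\tilde G_1,\tilde G_2)$ give the same distribution of $(R_1,R_2)$. We will prove that $F=\tilde F$. Quantities belonging to the second model carry a tilde.

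The supports of $N$ and $R_1$ have the same supremum. Also, for $\sigma\ge1$, Jensen's inequality gives $[E(P_1)]^\sigma E(N^\sigma)\le E(R_1^\sigma)\le E(N^\sigma)$. Hence the two models share the supremum of the support of $N$, and the number
$$\alpha=\sup\{\sigma:E(N^\sigma)<\infty\}\in[1,\infty].$$

\subsection{Light tails}
\label{light}

If $N$ has a largest value $K$, then $m_{K+1}=0$, so (\ref{rec}) gives $\lambda=K/\rho_K$. It then gives all the $m_j$, and $F=\tilde F$ follows. From now on $N$ is unbounded.

Let $\alpha=\infty$. If $A_j=0$ for all $j\ge2$, then (\ref{det}) shows that $1/\rho_j$ is an affine function of $j$. This is impossible, because $0<1/\rho_j\le\lambda/j$ by (\ref{rec}). Some equation (\ref{two}) therefore determines $\lambda$. Then (\ref{rec}) determines all the $m_j$, and (\ref{fact}) determines all moments of $P_1$ and $P_2$. Hence $G_i=\tilde G_i$ for $i=1,2$.

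We next reach the same conclusion for $\alpha<\infty$, and then deduce $F=\tilde F$ in both cases.

\subsection{Factorial moments of complex order}

Let $\mathbb H=\{\Re z>0\}$. We use four classical theorems.
\begin{itemize}
\item Landau: a Dirichlet series with nonnegative coefficients and a finite abscissa of convergence is singular at that point \cite[Section 9.2]{titchmarsh}.
\item Blaschke: a bounded analytic function on $\mathbb H$ which vanishes at $z_0,z_0+1,z_0+2,\dots$ is identically zero \cite[Chapter 11]{duren}.
\item Bochner: a function analytic on the tube $\{(z,w):(\Re z,\Re w)\in B\}$ over a connected open set $B\subset\mathbb R^2$ extends analytically to the tube over the convex hull of $B$ \cite[Theorem 2.5.10]{hormander}.
\item Krein: an entire function which is a quotient of bounded analytic functions in each of $\mathbb H$ and $-\mathbb H$ has exponential type \cite[Lecture 16]{levin}.
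\end{itemize}

For complex $z$ define $(n)_z=n!/\Gamma(n+1-z)$. This is entire in $z$, and $n(n)_z=(n)_{z+1}+z(n)_z$ still holds. As $n\to\infty$ there is an asymptotic expansion
$$(n)_z\sim n^z\Big(1-\frac{z(z-1)}{2n}+\cdots\Big)$$
with polynomial coefficients, locally uniformly in $z$ (Tricomi and Erd\'elyi \cite{tricomi}). Consequently, for every $L$,
\begin{equation}\label{prod}
(n)_z(n)_w=\sum_{l=0}^{L-1}q_l(z,w)\,(n)_{z+w-l}+O\big(n^{\Re(z+w)-L}\big),
\end{equation}
where the $q_l$ are polynomials, $q_0=1$ and $q_1=zw$.

The function $m(s)=E[(N)_s]$ is analytic for $\Re s<\alpha$. It is continuous on $\Re s\le1$, since $\lambda<\infty$. It differs from $\sum_{n\ge1}F(n)n^s$ by a function analytic for $\Re s<\alpha+1$. Thus, for $\alpha<\infty$, Landau's theorem shows that
\begin{equation}\label{landau}
m\ \text{has no analytic continuation to a neighborhood of}\ s=\alpha .
\end{equation}
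The functions
$$a(z)=E(P_1^z;\,P_1>0),\qquad b(z)=E(P_2^z;\,P_2>0)$$
are bounded and analytic on $\mathbb H$, continuous on $\overline{\mathbb H}$, and positive on $[0,\infty)$. Formula (\ref{fact}) fails for complex orders, but the error is bounded in $n$.

\begin{lemma}\label{thin}
For $z\in\overline{\mathbb H}$,
$$E[(R_1)_z\mid N=n]=a(z)(n)_z+e_1(n,z),$$
where $\Gamma(1-z)e_1(n,z)$ is analytic on $\mathbb H$, continuous on $\overline{\mathbb H}$, and at most $2$ in modulus. The same holds for $R_2$, with $b$ in place of $a$ and an error $e_2$.
\end{lemma}

\begin{proof}
Let $V_n$ be the minimum of $n$ independent uniform points in $(0,1)$, with $V_0=1$. For $\Re z<1$,
\begin{equation}\label{beta}
E(V_n^{-z})=\Gamma(1-z)(n)_z .
\end{equation}
Fix $p\in(0,1]$. The number $R$ of points below $p$ is $Binomial(n,p)$, and these points, divided by $p$, are uniform. So $V_R$ is distributed as $\min(V_n/p,1)$, and
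$$E[(R)_z]=p^z(n)_z+\frac{E[\,1-(p/V_n)^z;\ V_n>p\,]}{\Gamma(1-z)}.$$
All terms are entire, so this holds for every $z$. For $p=0$ we have $E[(R)_z]=1/\Gamma(1-z)$. Now average over $p$.
\end{proof}

We apply the lemma to $E[(R_1)_z]$ and to $E[(R_1)_zR_2]$, and equate the results for the two models. This gives
\begin{gather}
a(z)m(z)-\tilde a(z)\tilde m(z)=\psi_0(z),\label{A}\\
b(1)a(z)[m(z+1)+zm(z)]-\tilde b(1)\tilde a(z)[\tilde m(z+1)+z\tilde m(z)]=\psi_1(z),\label{B}
\end{gather}
where $\psi_0,\psi_1$ are analytic on all of $\mathbb H$ and continuous on $\overline{\mathbb H}$. Moreover $\Gamma(1-z)\psi_0(z)$ is bounded. Equation (\ref{A}) holds for $0\le\Re z<\alpha$ and for $\Re z=1$. Equation (\ref{B}) holds on the set
$$\mathcal S=\{\Re z=0\}\cup\{0<\Re z<\alpha-1\}.$$

Similarly, from $E[(R_1)_z(R_2)_w]$ and (\ref{prod}) with $L=2$, we obtain
\begin{equation}\label{C}
a(z)b(w)[m(s)+zw\,m(s-1)]-\tilde a(z)\tilde b(w)[\tilde m(s)+zw\,\tilde m(s-1)]=\psi_2(z,w)
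\end{equation}
for $z,w\in\mathbb H$, $s=z+w$ and $\Re s<\alpha$. The function $\psi_2$ collects the terms containing $e_1$ or $e_2$ and the remainder in (\ref{prod}). It is analytic on the larger domain
$$\Omega=\{0<\Re z<\alpha,\ \ 0<\Re w<\alpha,\ \ \Re(z+w)<\alpha+2\}.$$

\subsection{Heavy tails}

Let $\alpha<\infty$, and put $r_1=a/\tilde a$, $r_2=b/\tilde b$. The idea is that, unless these ratios are very special, equations (\ref{A})--(\ref{C}) can be solved for $m$ near its singular point.

\medskip\noindent\emph{Step 1: a reflection formula.}
The functions $a(z)b(\alpha-z)$ and $\tilde a(z)\tilde b(\alpha-z)$ are proportional on $0<z<\alpha$. Otherwise we could choose two values of $z$ for which (\ref{C}) is a linear system for $m(s),\tilde m(s)$ with a nonzero determinant at $s=\alpha$. Its other terms, including $m(s-1)$ and $\tilde m(s-1)$, are analytic there, so Cramer's rule would contradict (\ref{landau}). Thus
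\begin{equation}\label{reflect}
r_1(z)\,r_2(\alpha-z)=\kappa
\end{equation}
for a constant $\kappa>0$. This formula extends $r_1$ to a meromorphic function on $\mathbb C$, which is finite and positive on the whole real line.

\medskip\noindent\emph{Step 2: if $\alpha>1$, then $r_1(z+1)/r_1(z)$ is constant.}
Consider the four coefficients of $m(s),m(s-1),\tilde m(s),\tilde m(s-1)$ in (\ref{C}), with $w=s-z$. We claim that at $s=\alpha+1$ they are linearly dependent as functions of $z\in(1,\alpha)$.

If not, choose $z_1,\dots,z_4\in(1,\alpha)$ so that the corresponding determinant $\Delta(s)$ is nonzero at $s=\alpha+1$. For small $\eta>0$, the points $(z_i,s-z_i)$ lie in $\Omega$ throughout the strip $\alpha-\eta<\Re s<\alpha+1+\eta$. By Cramer's rule, $\Delta(s)m(s-1)$ agrees for $\Re s<\alpha$ with a function analytic in this strip. By the identity theorem it agrees with that function for $\Re s<\alpha+1$. So $m(s-1)$ continues analytically to $s=\alpha+1$, contrary to (\ref{landau}).

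The linear dependence, combined with (\ref{reflect}), gives
$$\frac{r_1(z)}{r_1(z-1)}=\frac{c_1+c_2\,z(\alpha+1-z)}{c_3+c_4\,z(\alpha+1-z)},\qquad z\in\mathbb C,$$
with real $c_i$, neither polynomial being identically zero. This function has no real zero or pole, by Step 1. At a non-real zero or pole, $z(\alpha+1-z)$ is real, which forces $\Re z=(\alpha+1)/2$.

Suppose that $\zeta$ is such a point. It is then the only one in $\zeta+\mathbb Z$. Hence the order of $r_1$ at $\zeta+j$ has one value for all integers $j\ge0$ and a different value for all $j<0$. If the first value is nonzero, then $a$ or $\tilde a$ vanishes at $\zeta+j$ for all $j\ge0$. If the second is nonzero, then by (\ref{reflect}) $b$ or $\tilde b$ vanishes at $\alpha-\zeta+j$ for all $j\ge1$. Blaschke's theorem excludes both. The rational function therefore has no zeros or poles, and is constant.

\medskip\noindent\emph{Step 3: the detection distributions agree.}
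Put $\beta=\tilde\lambda/\lambda$. Comparing the means of the counts gives $r_1(1)=r_2(1)=\beta$. Let $U$ be a neighborhood of $[0,\infty)$ in $\overline{\mathbb H}$ on which $\tilde a(z)\tilde a(z+1)\ne0$. Divide (\ref{B}) by $\tilde b(1)\tilde a(z)$, and eliminate $\tilde m$ by (\ref{A}). For $z\in\mathcal S\cap U$ we get
\begin{equation}\label{D}
\theta(z)m(z+1)=\psi_3(z)-(\beta-1)z\,r_1(z)m(z),\qquad \theta(z)=\beta r_1(z)-r_1(z+1),
\end{equation}
where $\psi_3$ is continuous on $U$ and analytic in its interior. We claim that $\theta\equiv0$.

If $\alpha>1$, then $\theta$ is a constant multiple of $r_1$, by Step 2. Were the constant nonzero, (\ref{D}) would continue $m(z+1)$ analytically to $z=\alpha-1$, contrary to (\ref{landau}).

If $\alpha=1$, take a small disc about $0$. The left side of (\ref{D}) is analytic in its left half, and the right side in its right half. They are continuous up to the vertical diameter and agree there. By Morera's theorem they form one analytic function. If $\theta\not\equiv0$, then $m$ continues meromorphically to $s=1$. It has no pole there, since it is bounded as $s\uparrow1$. This again contradicts (\ref{landau}).

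So $\theta\equiv0$, and the right side of (\ref{D}) vanishes on a segment of the imaginary axis about $0$. By Schwarz reflection and the identity theorem it vanishes along $(0,\alpha)$. If $\beta\ne1$, this continues $m$ analytically to $\alpha$. Hence $\beta=1$. Now $\theta\equiv0$ gives $r_1(j)=1$ for every integer $j\ge1$, so $G_1$ and $\tilde G_1$ have the same moments and are equal. By symmetry, $G_2=\tilde G_2$.

\subsection{Recovering the distribution of the number of defects}

We now know that $G_i=\tilde G_i$ whenever $N$ is unbounded. This gives $\lambda=\tilde\lambda$, but not yet $F=\tilde F$, since $F$ need not be determined by its moments. Put $D=F-\tilde F$ and $d=m-\tilde m$. By (\ref{A}), $d=\psi_0/a$, so $d$ is meromorphic on $\mathbb C$, with no poles in $\Re s<\alpha$.

We first show that $d$ is entire. This is clear if $\alpha=\infty$, so let $\alpha<\infty$. Lemma \ref{thin} gives, for $z,w\in\mathbb H$ with $\Re(z+w)<\alpha$,
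\begin{equation}\label{four}
a(z)b(w)X_0+b(w)X_1+a(z)X_2+X_3=0,
\end{equation}
where
\begin{align*}
X_0&=\sum_n D(n)(n)_z(n)_w,& X_1&=\sum_n D(n)e_1(n,z)(n)_w,\\
X_2&=\sum_n D(n)(n)_ze_2(n,w),& X_3&=\sum_n D(n)e_1(n,z)e_2(n,w).
\end{align*}
Within $\mathbb H^2$, the function $X_1$ is analytic for $\Re w<\alpha$, $X_2$ for $\Re z<\alpha$, and $X_3$ everywhere.

Suppose that $d$ has a pole. Choose a pole $\zeta$ such that $\zeta-1,\zeta-2,\dots$ are not poles. By Weierstrass' theorem there is an entire function $\Pi$ whose order of vanishing at each $s$ is the largest order of a pole of $d$ among $s,s-1,s-2,\dots$. By (\ref{prod}), $\Pi(z+w)X_0$ extends to an entire function. On the line $z+w=\zeta$ it equals the nonzero constant $(\Pi d)(\zeta)$.

Consider $\Psi=\Pi(z+w)b(w)X_1$. It is analytic on the part of $\mathbb H^2$ where $\Re w<\alpha$, and (\ref{four}) continues it to the part where $\Re z<\alpha$. By Bochner's theorem it extends to all of $\mathbb H^2$. The function $\Psi(z,\zeta-z)$ is thus analytic for $0<\Re z<\Re\zeta$. It vanishes when $\Re(\zeta-z)<\alpha$, because $\Pi(\zeta)=0$, and so it vanishes identically. But for $\Re z<\alpha$, (\ref{four}) shows that it equals $-a(z)b(\zeta-z)(\Pi d)(\zeta)$, which is not identically zero. This contradiction shows that $d$ is entire.

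Now let $g(z)=\Gamma(1-z)d(z)$. On $\mathbb H$ it is the quotient of the bounded functions $\Gamma(1-z)\psi_0(z)$ and $a(z)$. Since $a$ is positive at the positive integers, $g$ has no poles there, and is entire. By (\ref{beta}), for $\Re z\le0$,
$$g(z)=\int_{(0,1]}t^{-z}\,d\nu(t),$$
where $\nu$ is a finite signed measure with density $\sum_{n\ge1}nD(n)(1-t)^{n-1}$ on $(0,1)$. In particular $g$ is bounded for $\Re z\le0$. By Krein's theorem $g$ has exponential type. By the Paley--Wiener--Schwartz theorem, the image of $\nu$ under $t\mapsto-\ln t$ then has compact support. So the density of $\nu$ vanishes near $0$. Being analytic, it vanishes on $(0,1)$, and therefore $D=0$. We have proved

\begin{theorem}\label{main}
In the model of Section \ref{model}, the distribution of $(R_1,R_2)$ determines $F$, and in particular $\lambda$. If $N$ is unbounded, it also determines $G_1$ and $G_2$.
\end{theorem}

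\subsection{A consistent estimator}

We use the device of taking the smallest parameter value compatible with the data (Donoho \cite{donoho}). Call a two-inspector model \emph{compatible} if each of its probabilities $\Pr(R_1=x_1,R_2=x_2)$ is within $M^{-1/3}$ of the observed relative frequency. Let $\check\lambda$ be the infimum of the defect rates of the compatible models.

By the Dvoretzky--Kiefer--Wolfowitz inequality, applied after enumerating the pairs $(x_1,x_2)$, the true model is incompatible with probability at most $2\exp(-M^{1/3}/2)$. Almost surely it is therefore compatible for all large $M$, and $\limsup\check\lambda\le\lambda$.

On this event, choose compatible models with rates at most $\check\lambda+1/M$. Their rates are bounded, so every subsequence has a further subsequence along which all three distributions converge weakly. The limit gives the true distribution of the counts, and has a finite rate by Fatou's lemma. It therefore satisfies the assumptions of Section \ref{model}, and by Theorem \ref{main} its rate is $\lambda$. Fatou's lemma now gives $\liminf\check\lambda\ge\lambda$. This proves

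\begin{theorem}\label{consistent}
For every model of Section \ref{model}, $\check\lambda\to\lambda$ almost surely as $M\to\infty$.
\end{theorem}

\section{The number of items required}
\label{size}

Let $\mathcal C_T(\Lambda,v)$ be the class of models with $T$ inspectors which satisfy
$$2\le\lambda\le\Lambda,\qquad E(N^6)\le(10\lambda)^6,\qquad v(F)\ge v,\qquad E(P_i)\ge\tfrac1{10}\ \text{ for all } i.$$
For $v=1/\Lambda$, every Poisson distribution with $2\le\lambda\le\Lambda$ is allowed. Let $M_T(\Lambda,v)$ be the least $M\ge1$ for which some estimator satisfies
$$\Pr\big(|\hat\lambda-\lambda|\le\lambda/10\big)\ge\tfrac34$$
for every model in this class.

\begin{theorem}\label{minimax}
There are absolute constants $v_0,c,C>0$, and constants $c_T>0$, such that whenever $1/\Lambda\le v\le v_0$:

(a) For every $T\ge3$,
$$c_T\,\frac{\Lambda^2}{v^2}\le M_T(\Lambda,v)\le C\,\frac{\Lambda^2}{v^2},$$
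and the estimator $\hat\lambda_3$ attains the upper bound.

(b) $M_2(\Lambda,v)\ge e^{c/v}$.
\end{theorem}

In the proofs, $c$ and $C$ denote positive constants which may change from line to line. Taking $v_0$ small ensures that both $\Lambda$ and $1/v$ are large.

\subsection{The upper bound}
\label{upper}

The estimator $\hat\lambda_3$ uses seven sample means. Each averages a polynomial $Q$ in the counts, of some degree $j\le3$, with $0\le Q\le N^j$. Thus $E(Q^2)\le(10\lambda)^{2j}$. Also $E(Q)\ge c\lambda^j$, by (\ref{fact}) and the inequalities $m_2\ge\lambda^2/2$ and $E[N(N)_2]\ge\lambda m_2$. By Chebyshev's inequality, with probability at least $3/4$ all seven relative errors are at most $C/\sqrt M$.

The ratios $\rho_1,\rho_2,\omega$ are bounded on the class. So, on this event and for $M$ above an absolute constant, the numerator and denominator of $\hat\lambda_3$ have errors at most $C/\sqrt M$. By (\ref{three}) and $\rho_1\le100$, their true values are at least $v/100$ and $v/(100\lambda)$. Hence $M\ge C\Lambda^2/v^2$ suffices.

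\subsection{Passing from binomial to Poisson counts}

For the lower bounds we use Le Cam's two-point method (Tsybakov \cite[Chapter 2]{tsybakov}). Let $H^2(f,\tilde f)=\int(f^{1/2}-\tilde f^{1/2})^2$. This is at most $\|f-\tilde f\|_1$, and does not increase when the same random transformation is applied to both distributions.

Suppose two models in the class have rates in a ratio of at least $4/3$. Their intervals $[0.9\lambda,1.1\lambda]$ are disjoint, so a successful estimator forces the total variation distance between the two samples to be at least $1/2$. That distance is at most $\sqrt M H$, where $H$ refers to the counts for one item. Thus
\begin{equation}\label{lecam}
M_T(\Lambda,v)\ge\frac1{4H^2}.
\end{equation}

The following lemma allows us to compare binomial counts with different numbers of trials. We write $S_j$ for a gamma variable with shape $j$ and unit scale.

\begin{lemma}\label{embed}
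Let $n\le N$ be integers. Let $W>0$, $S_{n+1}$ and standard exponential variables $\epsilon_j$ be independent, and put
$$P=\min\Big(1,\frac{W}{S_{n+1}}\Big),\qquad Z=\sum_{j=n+1}^N\frac{\epsilon_j}{j}.$$
The total variation distance between the mixtures $Binomial(N,P)$ and $Poisson(We^Z)$ is at most $\Pr(W\ge S_{n+1})$.
\end{lemma}

\begin{proof}
Take a unit Poisson process independent of $W$ and $Z$, and let $S$ be its $(N+1)$st point. The variable $e^{-Z}$ is a product of independent $Beta(j,1)$ variables, so it is $Beta(n+1,N-n)$, or $1$ if $N=n$. We may therefore take $S_{n+1}=Se^{-Z}$. Given $S$, the first $N$ points are a uniform sample from $[0,S]$. The number of them in $[0,We^Z]$ is thus conditionally $Binomial(N,P)$. It equals the total number of points in that interval unless $We^Z\ge S$.
\end{proof}

Below, all auxiliary variables are independent, with separate copies for each inspector.

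\subsection{The lower bound for three or more inspectors}

Here constants may depend on $T$. We may assume that $\Lambda$ is large in terms of $T$, since otherwise $\Lambda^2/v^2\le\Lambda^4$ is bounded. Put
$$n=\lfloor\Lambda/3\rfloor,\qquad k=\lceil4n\sqrt v\,\rceil\le n,\qquad h=k/n,\qquad\delta=k/n^2 .$$
Let $N$ be uniform on $\{n,n+k\}$ and $\tilde N$ uniform on $\{2n,2n+2k\}$. Then $\tilde\lambda=2\lambda\le\Lambda$, and $v(F)=v(\tilde F)\ge8h^2/81\ge v$.

Let $Z_i$ and $\tilde Z_i$ be distributed as $\sum\epsilon_j/j$ over $n<j\le n+k$ and over $2n<j\le2n+2k$, respectively. Their means $\mu,\tilde\mu$ and variances $\sigma^2,\tilde\sigma^2$ satisfy
$$0<\mu\le h,\qquad|\mu-\tilde\mu|\le\delta,\qquad\tilde\sigma^2<\sigma^2\le\delta .$$
Let $\xi_i$ take two equally likely values, with mean $(\mu-\tilde\mu)/2$ and variance $(\sigma^2-\tilde\sigma^2)/2$. Let $Y_i$ have the density proportional to $|y|^{15}e^{16y}$ on $y<0$. Put $W_i=\frac34ne^{Y_i}$, and define
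$$P_i=\min\Big(1,\frac{W_i}{S_{n+1}}\Big),\qquad \tilde P_i=\min\Big(1,\frac{W_ie^{\xi_i}}{S_{2n+1}}\Big).$$
As $n\to\infty$, their means tend to $\frac34(16/17)^{16}>0.28$ and to half of this. Both models therefore belong to the class.

By Lemma \ref{embed}, up to a total variation error $O(e^{-cn})$, the counts are conditionally independent Poisson variables with means $\frac34ne^{y_i}$. In the first model the vector $y$ is $Y$ or $Y+Z$, with equal probabilities. In the second it is $Y+\xi$ or $Y+\xi+\tilde Z$. Let $f$ and $\tilde f$ be its two densities. We will show that
\begin{equation}\label{hell}
H^2(f,\tilde f)\le Ch^2\delta^2 .
\end{equation}
Since $h^2\delta^2=h^4/n^2$ and $e^{-cn}$ are both $O(v^2/\Lambda^2)$, the lower bound then follows from (\ref{lecam}).

Let $\Phi$ be the density of $Y$, let $\one=(1,\dots,1)$, and put
$$\chi(y)=\prod_i\big(|y_i|^{11}+|y_i|^{15}\big)e^{16y_i}\,1_{\{y_i<0\}}.$$
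The derivatives of $\Phi$ of order at most four are $O(\chi)$, and $\int\chi^2/\Phi<\infty$. Also $\chi(y)\le C\chi(y-t)$ for all $t\in[0,2]^T$.

Let $\zeta$ be any of the vectors $0$, $Z-\mu\one$, $\xi$, $\xi+\tilde Z-\mu\one$. Its coordinates are independent and identically distributed, with mean $O(\delta)$. The moment inequality for independent sums gives $E(\|\zeta\|_\infty^q)=O(\delta^{q/2})$ for each $q\ge2$. The third cumulant of a coordinate is $O(k/n^3)$. As $k/n^3$ and $\delta^2$ are at most $h\delta$, all moments of orders three and four, and the mixed moments of order two, are $O(h\delta)$.

Put $\eta=\delta^{1/4}$. Discarding the event $\|\zeta\|_\infty>\eta$ changes each moment of order at most four, including order zero, by $O(\delta^4)$. Taylor's formula therefore gives
$$E\big[\Phi(y-\zeta);\ \|\zeta\|_\infty\le\eta\big]=\Phi(y)+\mathcal D_\zeta\Phi(y)+O(h\delta)\,\chi(y-\eta\one),$$
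where
$$\mathcal D_\zeta=-E(\zeta_1)\sum_i\partial_i+\tfrac12VAR(\zeta_1)\sum_i\partial_i^2 .$$
Our choice of $\xi$ ensures that $\mathcal D_{\xi+\tilde Z-\mu\one}-\mathcal D_{Z-\mu\one}=-\mathcal D_\xi$. Let $f_0,\tilde f_0$ be what remains of $f,\tilde f$ after the above events are discarded. They differ from $f,\tilde f$ by $O(\delta^4)$ in $L^1$, and
\begin{align*}
\tilde f_0(y)-f_0(y)&=\tfrac12\big[\mathcal D_\xi\Phi(y)-\mathcal D_\xi\Phi(y-\mu\one)\big]+O(h\delta)\,\chi(y-(\mu+\eta)\one)\\
&=O(h\delta)\,\chi(y-(\mu+\eta)\one).
\end{align*}
The last step uses the mean value theorem, $\mu\le h$, and the fact that the coefficients of $\mathcal D_\xi$ are $O(\delta)$.

On the set where all $y_i\le\mu-2\eta$, we have $\chi(y-(\mu+\eta)\one)\le C\chi(y-\mu\one)$ and $f_0(y)\ge c\,\Phi(y-\mu\one)$. The integral of $(\tilde f_0-f_0)^2/f_0$ over this set is thus $O(h^2\delta^2)$. Outside this set, $f_0$ and $\tilde f_0$ each have mass at most $T\Pr(Y_1>-3\eta)=O(\delta^4)$. Since $\delta\le h$, this proves (\ref{hell}), and completes part (a).

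\subsection{The lower bound for two inspectors}

We use hypergeometric distributions, for which $1/\rho_j$ is affine in $j$, so that the equations (\ref{two}) degenerate. Let $k=\lfloor1/(5v)\rfloor$, let $(K,L)$ be either $(2k,2k)$ or $(k,3k)$, and put
$$F(j)=\binom Kj\binom Lj\Big/\binom{4k}K,\qquad0\le j\le K.$$
Then
$$\lambda=\frac{KL}{4k},\qquad E(N^2)=\frac{K^2L^2}{(4k)_2},\qquad E(N^3)=\frac{K^2L^2(KL-1)}{(4k)_3}.$$
The two rates are $k$ and $3k/4$, and in both cases $v(F)=(1+O(1/k))/(4k)\ge v$. With $n=\lfloor k/2\rfloor$, define
$$W_i=\frac{2nk^2}{S_{K+1}S_{L+1}},\qquad P_i=\min\Big(1,\frac{W_i}{S_{n+1}}\Big),$$
using three independent gamma variables. The $P_i$ concentrate near $1/2$ in the first model and near $2/3$ in the second. Both models belong to the class.

The probabilities $\Pr(P_i=1)$ and $\Pr(N<n)$ are $O(e^{-ck})$, by Chernoff's bound and by Hoeffding \cite{hoeffding}. Let $f_{K,L}$ be the subprobability density of $(\ln(W_i/2nk^2)+Z_i)_{i=1,2}$ on the event $N\ge n$, with $Z_i$ as in Lemma \ref{embed}. By that lemma and (\ref{lecam}), it suffices to prove
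\begin{equation}\label{L1}
\|f_{2k,2k}-f_{k,3k}\|_1=O(e^{-ck}).
\end{equation}

Write $z=it$ and $w=iu$, with $t,u$ real. We have $E(S_{j+1}^{-z})=1/(j)_z$ and $E(e^{zZ_i}\mid N)=(N)_z/(n)_z$. So the Fourier transform of $f_{K,L}$ is
$$\hat f_{K,L}(t,u)=\frac{\sum_{j=n}^KB_j}{(n)_z(n)_w\,(K)_z(L)_z(K)_w(L)_w},$$
where $B_j=F(j)(j)_z(j)_w$, that is,
$$B_j=\frac{(K!\,L!)^2}{(4k)!\,(K-j)!\,(L-j)!\,\Gamma(j+1-z)\Gamma(j+1-w)}.$$
The last expression makes sense for every integer $j\le K$. Gauss' summation formula, applied to ${}_2F_1(z-K,w-K;L-K+1;1)$, gives
$$\sum_{j=-\infty}^KB_j=\frac{(K)_z(L)_z(K)_w(L)_w}{(4k)_{z+w}}.$$

We bound the terms with $j<n$. For $j\ge0$, $|(j)_{it}|$ is nonincreasing in $j$, and $|(0)_{it}|\le e^{\pi|t|/2}$. For $l\ge1$, the reflection formula gives $1/|\Gamma(1-l-it)|\le(l-1)!\,e^{\pi|t|}$. Using also $(K+l)!\ge K!\,l!$ and $(L+l)!\ge L!\,l!$, we obtain
$$\sum_{j<n}|B_j|\le e^{\pi(|t|+|u|)}\left[\Pr(N<n)+\binom{4k}K^{-1}\sum_{l\ge1}\frac1{l^2}\right]\le Ce^{\pi(|t|+|u|)-c_1k}$$
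for some $c_1>0$. Each factor $1/(j)_{it}$ is a characteristic function, so has modulus at most $1$. Hence
$$\hat f_{K,L}(t,u)=\frac1{(n)_z(n)_w(4k)_{z+w}}+O\big(e^{\pi(|t|+|u|)-c_1k}\big).$$
The main term is \emph{the same for both models}. The two transforms thus differ by $O(e^{-c_1k/2})$ on the region $|t|+|u|\le c_1k/(2\pi)$.

Outside this region we use the bound $|\hat f_{K,L}|\le|(K)_z(K)_w|^{-1}$, which holds because the gamma variables are independent of $N$ and the $Z_i$. Since
$$|(K)_{it}|^{-2}=\prod_{j>K}\Big(1+\frac{t^2}{j^2}\Big)^{-1}\le\Big(1+\frac{t^2}{9k^2}\Big)^{-k},$$
the integral of $|\hat f_{K,L}|^2$ outside the region is exponentially small. By Plancherel's theorem, $\|f_{2k,2k}-f_{k,3k}\|_2=O(e^{-c_2k})$ for some $c_2>0$.

Finally, both densities have first absolute moments $O(k)$. Apply the Cauchy--Schwarz inequality on $[-x,x]^2$ and Markov's inequality outside it. The $L^1$ distance is then $O(xe^{-c_2k}+k/x)$. Taking $x=e^{c_2k/2}$ proves (\ref{L1}), and completes the proof of Theorem \ref{minimax}.

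\section{Comparison with Capture-Recapture estimation}
\label{comparison}

Suppose that the number $J$ of defects found by both of two inspectors is also recorded, their detections being conditionally independent. Then $E(J)=\lambda E(P_1)E(P_2)$, so the Capture-Recapture estimator $\hat\lambda_{CR}=\bar R_1\bar R_2/\bar J$, formed from the sample means, is consistent. Theorem \ref{consistent} shows that consistency can be had in the same generality without $J$.

The difference lies in precision. The Chebyshev argument of Section \ref{upper} applies to the three means in $\hat\lambda_{CR}$, and no small difference appears in the denominator. For the class $\mathcal C_T(\Lambda,1/\Lambda)$ and large $\Lambda$, the worst-case requirements are therefore as follows.

\begin{center}
\begin{tabular}{|l|l|}
\hline Data recorded for each item & Items needed for $10\%$ accuracy\\
\hline Two counts and joint detections & bounded independently of $\Lambda$\\
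\hline $T\ge3$ counts, $T$ fixed & of exact order $\Lambda^4$\\
\hline Two counts & at least $e^{c\Lambda}$\\
\hline
\end{tabular}
\end{center}

These orders describe the worst case, and a particular distribution may be much easier. We have not optimized the constants, or found a matching upper bound for two inspectors.

Two structural assumptions of the model remain important.
\begin{itemize}
\item[(1)] The variables $N,P_1,P_2$ are independent. This cannot simply be dropped. If $N=1$ and $P_1=P_2$ is a fair Bernoulli variable, the counts have the same distribution as when $N$ is a fair Bernoulli variable and $P_1=P_2=1$. Recording joint detections would not distinguish these cases either.

\item[(2)] The defects in an item are equally easy to detect. Suppose instead that each defect independently has a visibility $V\in(0,1]$, drawn from a fixed distribution, and that inspector $i$ finds it with probability $P_iV$. Put $q=[E(V)]^2/E(V^2)\le1$. Comparing the probabilities of the detection patterns of one defect shows that $(R_1,R_2)$ follows our model with $N$ replaced by $Binomial(N,q)$ and $P_i$ by $P_iE(V^2)/E(V)$. Thus $\check\lambda$ converges to the lower bound $q\lambda$, which is also the limit of $\hat\lambda_{CR}$. Heterogeneity of this kind is known to prevent identification even when detections are matched (Link \cite{link03}).
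\end{itemize}

\end{document}
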